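\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lp}{\mathcal{L}_p}

\begin{document}

\title{\bf A Data-Rate Theorem for Try-Once-Discard Scheduling\\ in Lipschitz Delayed Networked Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{This article asks how long the transmission intervals of a nonlinear networked control system can be when its links share one channel and the model-based estimator may be designed freely. We assume globally Lipschitz delayed dynamics, a known model with known bounded delays, and a broadcast channel. The answer is expressed through an entropy $h$ of the dynamics, which is a global version of restoration entropy. Suppose that the system is detectable when all links are sent together and packets are lost at some rate above $h/\ln 2$. We prove that the Try-Once-Discard (TOD) protocol, which sends one link at a time, then admits an estimator whose error is $\Lp$-stable with bias for every $p$. For delay-free dynamics whose state is measured with a common admissible link delay, the Maximally Allowable Transmission Interval (MATI) is therefore at least $\ln 2/h$, regardless of the number of links and the size of the delay. For $p<\infty$, the constant $\ln 2$ is the best possible in this class, for TOD and for every other protocol that arbitrates by quasi-convex priorities. In this worst-case sense, a transmission is worth exactly one bit. Round Robin admits no such guarantee. Our estimator takes the median of a bank of models. It is not computationally efficient, and its gains are finite but not optimized.}
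\end{abstract}

\section{Introduction}\label{sec:intro}

In a Networked Control System (NCS), sensors, controllers and actuators take turns on a shared channel \cite{hespanha}. At each transmission instant, a scheduling protocol grants access to one of $l$ links. Round Robin (RR) serves the links cyclically, while Try-Once-Discard (TOD) serves the link whose signal is farthest from the value held by the receiver \cite{walsh}. Between transmissions, a model-based estimator can supply the missing data \cite{montestruque}. The basic design question is how rarely one may transmit without losing robust stability. Its answer is called the Maximally Allowable Transmission Interval (MATI).

For nonlinear NCSs, MATIs are usually bounded from below by emulation \cite{nesic2004,carnevale,heemels,heijmans}. Toli\'c and Hirche \cite{tolic} extended this approach to delayed dynamics, large time-varying link delays, noisy data and model-based estimators. In their examples, TOD outperforms RR and estimators prolong the MATI considerably. Emulated observers are studied in \cite{postoyan,maass}, and matrix inequalities for linear NCSs are given in \cite{dacic,liu}. In the emulation bounds of \cite{nesic2004,carnevale,heemels,tolic}, TOD and RR both enter through the contraction factor $\rho=\sqrt{(l-1)/l}$. With the other constants fixed, these bounds decay at least as fast as $1/l$. They leave open how far estimators can prolong the MATI, whether the decay in $l$ is unavoidable, and what separates TOD from RR.

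In this article, we answer these questions in a worst-case sense for globally Lipschitz NCSs with a known model, known delays and a broadcast channel. The relevant quantity is the rate $h$ at which the dynamics create information. Entropies of this kind determine the bit rates needed for estimation and control over digital channels \cite{nair,savkin,liberzonmitra,matveev,kawan}, and they have been estimated for delayed systems \cite{mppf}. The nonlinear coding schemes in those works use an encoder that sees the state and chooses its symbols freely. An NCS has no such encoder. Each node sees only its own signal and sends its raw value, and a fixed rule decides which node transmits. We show that TOD arbitration can nevertheless act as a centralized encoder that sends one bit per transmission, and that in the worst case it can do no more. To our knowledge, no earlier result ties the MATI of a scheduled nonlinear NCS to entropy or provides a matching converse.

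The mechanism is simple. The estimator keeps a finite bank of candidate trajectories and outputs their median. If the transmitted error is large, at least half of the candidates are refuted. If it is small, then the errors of \emph{all} links are small, because TOD picked the largest one. The bank has to grow only at the rate $h$. Hence, apart from about $h/\ln2$ transmissions per unit of time, every transmission is as informative as a packet containing all links. The first half of this argument is the halving algorithm of learning theory \cite{littlestone,angluin}. We also adapt the zooming technique of quantized control \cite{liberzonnesic}, and our stopping rule is in the spirit of Pliss's lemma \cite{pliss}. That the decision to transmit carries information is known from event-triggered control \cite{khojasteh}.

In the above setting, the contributions are as follows: a) for delayed dynamics with output feedback, we prove that TOD scheduling costs no more than losing packets at any rate above $h/\ln2$ (Theorem~\ref{thm:main}); b) for delay-free dynamics whose state is measured with a common admissible delay, we obtain the MATI $\ln2/h$, together with a more conservative bound for delayed dynamics and nonidentical link delays (Corollary~\ref{cor:mati}); c) for $p<\infty$, we show that no priority protocol, estimator or controller improves the constant $\ln2$ uniformly in $l$ (Theorem~\ref{thm:converse}); and d) we show that RR has no comparable guarantee. Unlike \cite{tolic}, we ask for a finite $\Lp$-gain and not for a prescribed one.

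Section~\ref{sec:prelim} introduces the notation and the entropy. Section~\ref{sec:problem} describes the network and states the problem. The estimator and the main results are in Section~\ref{sec:method}. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:concl} concludes. All results are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The state space $\R^n$ carries an arbitrary norm $|\cdot|$. For all other vectors, $\|\cdot\|$ is the maximum norm. Given $d\ge0$, we write $X:=C([-d,0],\R^n)$ and $\|\phi\|:=\max_{\vartheta}|\phi(\vartheta)|$. The closed ball in $X$ with center $a$ and radius $r\ge 0$ is $B(a,r)$. The segment $x_t\in X$ of a trajectory is given by $x_t(\vartheta):=x(t+\vartheta)$. The $\Lp$-norm of a signal $y$ over $[t_0,t]$ is $\|y[t_0,t]\|_p$. The cardinality of a set $E$ is $\#E$, and a maximum over the empty set is zero.

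The \emph{median} of $k$ real numbers is the $\lceil k/2\rceil$-th smallest of them. At least half of the numbers are at most the median, and at least half are at least the median. The median is $1$-Lipschitz in the maximum norm. We also recall that a ball of radius $R$ in a $k$-dimensional normed space can be covered by at most $(1+2R/r)^k$ balls of radius $r$.

\subsection{Delayed Systems and Their Entropy}

We study systems of the form
\begin{equation}\label{eq:sys}
\dot x(t)=f(t,x_t,v(t),\omega(t)),\qquad z(t)=g(t,x_t),
\end{equation}
where the input $v$ and the disturbance $\omega$ are locally integrable. The following assumption is in force throughout.

\begin{assumption}\label{as:lip}
The maps $f$ and $g$ are continuous, $f(t,0,0,0)=0$, $g(t,0)=0$, and there are $L>0$ and $L_1\ge1$ such that, for all values of the arguments,
\begin{align*}
|f(t,\phi,v,\omega)-f(t,\phi',v',\omega')|&\le L\|\phi-\phi'\|+L_1\big(\|v-v'\|+\|\omega-\omega'\|\big),\\
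\|g(t,\phi)-g(t,\phi')\|&\le L_1\|\phi-\phi'\|.
\end{align*}
\end{assumption}

Solutions are then unique and forward complete \cite{hale}. By Gronwall's inequality, two solutions with the same input $v$ satisfy
\begin{equation}\label{eq:gronwall}
\|x_t-x'_t\|\le e^{L(t-s)}\Big(\|x_s-x'_s\|+L_1\int_s^t\|\omega-\omega'\|\,\mathrm d\sigma\Big),\qquad t\ge s.
\end{equation}
A solution with $\omega\equiv0$ is called \emph{undisturbed}. We write $\Phi^v_{t,s}(\phi)$ for the segment at time $t$ of the undisturbed solution with $x_s=\phi$ and input $v$.

\begin{definition}[Entropy]\label{def:entropy}
For $T\ge d$ and $\theta>0$, let $N(T,\theta)$ be the least integer such that, for all $s$, $v$, $a$ and $r$, the set $\Phi^v_{s+T,s}(B(a,r))$ can be covered by $N(T,\theta)$ balls of radius $\theta r$. The entropy of \eqref{eq:sys} is
\[
h:=\inf_{T>d}\frac1T\ln N(T,1).
\]
\end{definition}

This is the restoration entropy of Matveev and Pogromsky \cite{matveev,kawan}, modified to be uniform over all centers, radii, initial times and inputs. The uniformity is what yields global linear gains.

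\begin{lemma}\label{lem:entropy}
\begin{enumerate}[(i)]
\item The numbers $N(T,\theta)$, and hence $h$, are finite.
\item The entropy does not depend on the norm $|\cdot|$. It does not depend on $d$ either, provided that $d$ is at least the delay occurring in $f$. In particular, delays in $g$ do not affect it.
\item If $f$ is delay-free and undisturbed solutions with a common input satisfy $|x(t)-x'(t)|\le e^{\lambda(t-s)}|x(s)-x'(s)|$ for some $\lambda\ge0$, then $h\le n\lambda$.
\end{enumerate}
\end{lemma}

\begin{definition}[$\Lp$-Stability with Bias \cite{tolic}]
Let $p\in[1,\infty]$. A system is $\Lp$-stable with constant bias $b\ge0$ from an input $\omega$ to an output $y$ if there are $K,\gamma\ge0$ such that all solutions satisfy
\[
\|y[t_0,t]\|_p\le K\|x_{t_0}\|+\gamma\|\omega[t_0,t]\|_p+\|b[t_0,t]\|_p,\qquad t\ge t_0.
\]
If $b=0$, the system is called $\Lp$-stable.
\end{definition}

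\section{Problem Formulation}\label{sec:problem}

Let $x$ in \eqref{eq:sys} collect the plant and controller states. The output $z=(z_1,\dots,z_l)$ collects the sensor and actuator signals carried by the $l$ links. Link delays are included in $g$. For instance, $z_j(t)=x_j(t-d_j(t))$ describes a link with delay $d_j(t)\le d$. The plant and controller receive an estimate $\hat z$ in place of $z$, so that
\begin{equation}\label{eq:loop}
v=\hat z,\qquad e:=\hat z-z.
\end{equation}
As in \cite{tolic}, the error $e=(e_1,\dots,e_l)$ compares the estimate with the \emph{delayed} signals, and the delays may exceed the transmission intervals. Adapting the terminology of \cite{tolic}, we call the delays \emph{admissible} for a given $p$ if the nominal system
\begin{equation}\label{eq:nominal}
\dot x=f(t,x_t,g(t,x_t)+e,\omega)
\end{equation}
is $\Lp$-stable from $(e,\omega)$ to $x$.

\begin{assumption}\label{as:net}
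Transmissions occur at the instants $\T=\{t_1,t_2,\dots\}$, where $0<t_{i+1}-t_i\le\tau$ for all $i\ge0$ and $t_i\to\infty$. At $t_i$, the protocol selects one link $j_i$. The index $j_i$ and a value $q_i$ with $\|q_i-z_{j_i}(t_i)\|\le K_\nu$ are then broadcast to all nodes. The maps $f$ and $g$, including the delays, are known to all nodes.
\end{assumption}

This assumption is also in force throughout. We call the triples $(t_i,j_i,q_i)$ the \emph{traffic}. An \emph{estimator} is any rule that computes $\hat z(t)$ from the traffic before time $t$, so every node can run it. In contrast to the estimators of \cite{tolic}, it may have additional memory, and it may revise all components of $\hat z$ after a transmission. It knows neither $x_{t_0}$, nor $\omega$, nor the future transmission instants.

\begin{definition}[Greedy Protocols]\label{def:greedy}
A protocol is greedy if there is $c\in(0,1]$ such that $\|e_{j_i}(t_i)\|\ge c\|e(t_i)\|-2K_\nu$ for all $i$.
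\end{definition}

TOD is greedy for any choice of link norms and fixed positive weights, whether it compares true or noisy errors. RR is not greedy.

\begin{remark}
The uniformly globally exponentially stable protocols of \cite{nesic2004,tolic} have a Lyapunov function $W\ge\underline a\|e\|$ that shrinks by a factor $\rho<1$ when the selected error $e_j$ is reset to zero. Suppose that $W$ does not depend on the transmission counter and has a global Lipschitz constant $L_W$. Then $(1-\rho)\underline a\|e\|\le L_W\|e_j\|$, so the protocol is greedy.
\end{remark}

Fix $p$ and a protocol. The \emph{MATI} $\overline\tau$ is the supremum of all $\tau$ for which a single estimator renders \eqref{eq:sys}, \eqref{eq:loop} $\Lp$-stable from $\omega$ to $(x,e)$, with a bias proportional to $K_\nu$, for every $\T$ allowed by Assumption~\ref{as:net}.

\begin{problem}\label{prob}
Given admissible delays, determine the MATI that can be guaranteed in terms of the entropy $h$, and find a protocol and an estimator that achieve it.
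\end{problem}

\section{Methodology}\label{sec:method}

We compare the NCS with a fictitious network that sends the whole vector $z(t_i)$ at each transmission instant but loses some packets. We first quantify how many losses that network tolerates. We then construct an estimator under which a greedy protocol imitates it.

\subsection{Detectability under Dropouts}

Let $\mu\ge0$. A set $E\subset\T\cap(s,t]$ is \emph{$\mu$-sparse at $t$} if
\begin{equation}\label{eq:sparse}
\#\big(E\cap(\sigma,t]\big)\le\mu(t-\sigma)\qquad\text{for all }\sigma\in[s,t].
\end{equation}

\begin{definition}[Detectability at Dropout Rate $\mu$]\label{def:detect}
System \eqref{eq:sys} is detectable on $\T$ at dropout rate $\mu$ if there are $C\ge1$ and $\alpha>0$ with the following property. For all $t_0\le s\le t$, all sets $E$ that are $\mu$-sparse at $t$, and all pairs of undisturbed solutions on $[s,t]$ with a common input,
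\begin{equation}\label{eq:detect}
\|x_t-x'_t\|\le Ce^{-\alpha(t-s)}\|x_s-x'_s\|+C\max_{t_i\in(s,t]\setminus E}\|z(t_i)-z'(t_i)\|.
\end{equation}
\end{definition}

No protocol appears in this definition. The next result verifies it in two standard situations.

\begin{proposition}\label{prop:detect}
In each of the following cases, \eqref{eq:sys} is detectable at dropout rate $\mu$, with the same constants $C$ and $\alpha$ for all $\T$ allowed by Assumption~\ref{as:net}.
\begin{enumerate}[(a)]
\item The map $f$ is delay-free and $z(t)=G(t,x(t-d_0(t)))$, where $0\le d_0(t)\le d$ and $\|G(t,\xi)-G(t,\xi')\|\ge c_0|\xi-\xi'|$ for some $c_0>0$. The rate satisfies $\mu\tau<1$.
\item The map $f$ may be delayed, $|\cdot|$ is the maximum norm, $x=(x_1,\dots,x_l)$, and $z_j(t)=x_j(t-d_j(t))$, where each $d_j:\R\to[0,d]$ has Lipschitz constant $\breve d_1$. The rate satisfies
\begin{equation}\label{eq:taub}
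4\tau(1+\breve d_1)\big(L+11\mu(1+Ld)^2\big)\le1.
\end{equation}
\end{enumerate}
\end{proposition}

An NCS whose maps $f$ and $g$ are as in (a) is said to have a \emph{measured state}. In (b), we allow $\breve d_1>1$, so samples may arrive out of order.

\subsection{The Median Estimator}\label{sec:estimator}

Let the protocol be greedy, let \eqref{eq:sys} be detectable at dropout rate $\mu$, and let $h<\mu\ln2$. By Definition~\ref{def:entropy}, there is $T_1>d$ such that
\[
N_1:=N(T_1,1)\qquad\text{satisfies}\qquad\mu_1:=\frac{\log_2N_1}{T_1}<\mu.
\]
Choose $T_0>0$ with $Ce^{Ld-\alpha T_0}\le\frac18$, and set
\begin{equation}\label{eq:const}
A:=L_1e^{LT_1}+1,\qquad A':=\frac Ac+1,\qquad\theta:=\frac1{32CA'},\qquad N_0:=N(d,\theta).
\end{equation}

The estimator works in \emph{epochs}. An epoch starts at a time $s$ with a guess $B(a,r)$ for the location of $x_s$. The guess may be wrong. The first epoch has $s=t_0$, $a=0$, $r=0$ and $\hat z(t_0)=0$. Put $\eta:=\theta r$ and $s':=s+d$.

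A \emph{copy} is an undisturbed solution of \eqref{eq:sys} driven by the actual input $v$, which the estimator knows. The copy started from $\phi$ at time $s$ has state $x^\phi$ and output $z^\phi$. During the epoch, the state estimate is $\hat x_t:=x^a_t$, and $\hat z$ is produced as follows.

\begin{enumerate}[(S1)]
\item \emph{Initialization.} On $(s,s']$, output $\hat z=z^a$ and ignore the traffic. At $s'$, cover $\Phi^v_{s',s}(B(a,r))$ by at most $N_0$ balls of radius $\eta$, and start one copy at each center. These copies form the \emph{bank}.

\item \emph{Output.} After $s'$, each coordinate of $\hat z(t)$ is the median of that output coordinate over the copies in the bank. If the bank is empty, output $\hat z=z^a$.

\item \emph{Deletion.} A transmission $t_i>s'$ at which the bank is nonempty is a \emph{miss} if $\|q_i-\hat z_{j_i}(t_i)\|>A\eta$, and a \emph{hit} otherwise. In both cases, delete every copy whose output on link $j_i$ differs from $q_i$ by more than $A\eta$.

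\item \emph{Branching.} At each time $t=s'+kT_1$ with $k\ge1$, replace every remaining copy as follows. If it was started from $\psi$ at time $t-T_1$, cover $\Phi^v_{t,t-T_1}(B(\psi,\eta))$ by at most $N_1$ balls of radius $\eta$, and start one copy at each center.

\item \emph{Stopping.} A right-continuous counter $D$ starts from $D(s')=0$, jumps up by one at each miss, and decreases at rate $\mu$ while it is positive. The epoch ends at the first time $s^+\ge s'+T_0$ with $D(s^+)=0$.

\item \emph{Restart.} The epoch \emph{succeeds} if the bank is nonempty at $s^+$ and some $\phi\in B(a,r)$ satisfies
\begin{equation}\label{eq:consistent}
\|z^\phi(t_i)-\hat z(t_i)\|\le A'\eta\qquad\text{at every hit }t_i.
\end{equation}
In that case, pick such a $\phi$ and put $a^+:=x^\phi_{s^+}$ and $r^+:=r/2$. Otherwise the epoch \emph{fails}, and we put $a^+:=x^a_{s^+}$ and $r^+:=2CM$, where
\begin{equation}\label{eq:M}
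M:=\max_{t_i\in(s',s^+]}\Big(\frac1c\|q_i-\hat z_{j_i}(t_i)\|+\|\hat z(t_i)-z^a(t_i)\|\Big).
\end{equation}
The next epoch starts at $s^+$ with the guess $B(a^+,r^+)$.
\end{enumerate}

Simultaneous events are processed in the listed order, and they affect $\hat z$ only at later times. Every cover uses only balls that meet the covered set, and it depends only on past inputs. Between events, the copies coupled through (S2) form a finite, globally Lipschitz delayed system. Hence the estimator is causal and well posed.

\begin{lemma}\label{lem:epoch}
Whatever the traffic, every epoch satisfies
\[
T_0\le s^+-s\le T^*:=d+\frac{\mu T_0+1+\log_2N_0}{\mu-\mu_1},
\]
and its misses form a subset of $(s',s^+]$ that is $\mu$-sparse at $s^+$.
\end{lemma}

\subsection{Obtaining MATIs from the Entropy}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:net} hold, and let the protocol be greedy. Suppose that \eqref{eq:sys} is detectable on $\T$ at a dropout rate
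\[
\mu>\frac h{\ln2}.
\]
Then there are $K,\lambda>0$ such that the median estimator achieves
\begin{equation}\label{eq:iss}
\|e(t)\|+\|x_t-\hat x_t\|\le Ke^{-\lambda(t-t_0)}\|x_{t_0}\|+K\int_{t_0}^te^{-\lambda(t-\sigma)}\|\omega(\sigma)\|\,\mathrm d\sigma+KK_\nu
\end{equation}
for all initial conditions, disturbances and noises, and all $t\ge t_0$. If the delays are admissible for some $p\in[1,\infty]$, then the NCS is $\Lp$-stable from $\omega$ to $(x,e)$ with a bias proportional to $K_\nu$. The estimator and all constants depend on $\T$ only through $\mu$, $C$ and $\alpha$.
\end{theorem}

The right-hand side of \eqref{eq:iss} involves the state only through its initial value. For this reason, no small-gain condition is needed.

\begin{corollary}\label{cor:mati}
Let Assumptions~\ref{as:lip} and~\ref{as:net} hold, let the protocol be greedy, and let the delays be admissible. If the state is measured, then
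\begin{equation}\label{eq:mati}
\overline\tau\ge\frac{\ln2}h,
\end{equation}
where $\overline\tau=\infty$ for $h=0$. If $f$ and $g$ are as in Proposition~\ref{prop:detect}(b), then
\begin{equation}\label{eq:matib}
\overline\tau\ge\frac1{4(1+\breve d_1)\big(L+16h(1+Ld)^2\big)}.
\end{equation}
\end{corollary}

\begin{remark}[Comparison with Emulation]\label{rem:compare}
In the notation of \cite[Lemma~1]{tolic}, condition (II) reads
\[
\tau\Big(\lambda+r+\frac{a^2}{r\rho^2}e^{\lambda\breve d}\Big)<-\ln\rho^2,
\]
where $a$ is the growth constant of the error dynamics. We have $r+a^2/(r\rho^2)\ge2a/\rho$ and $-\rho\ln\rho^2\le1-\rho^2=1/l$. Hence this condition forces $\tau<1/(2al)$.

For a more direct comparison, let $z=x$ with $l=n\ge2$ scalar links, and let the hypothesis of Lemma~\ref{lem:entropy}(iii) hold in the Euclidean norm. A single model with TOD resets is certified by the contraction factor when $\rho e^{\lambda\tau}<1$, that is, when
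\begin{equation}\label{eq:single}
\tau<\frac1{2\lambda}\ln\frac l{l-1}.
\end{equation}
Even with the crude estimate $h\le l\lambda$, the bound \eqref{eq:mati} is at least as large. Section~\ref{sec:heat} shows that the ratio of the two bounds can be arbitrarily large.
\end{remark}

\begin{remark}[Inadmissible Delays]\label{rem:predictor}
The proof of \eqref{eq:iss} uses $v=\hat z$ only to ensure that the estimator knows $v$ and that the copies are well posed. Both facts remain true for $v(t)=\hat x_t(0)$, which is a prediction of the current state (compare \cite{karafyllis}). Suppose that the state is measured and that a Lipschitz state feedback makes the undelayed loop $\Lp$-stable from measurement errors and disturbances to $x$. Applied to this prediction, the same feedback works for every known bounded common link delay and every $\tau<\ln2/h$.
\end{remark}

\begin{remark}
Finite-rate feedback cannot give an unstable linear plant a finite gain \cite{martins}. This does not conflict with Theorem~\ref{thm:main}. The halving step uses one bit per miss, but \eqref{eq:M} uses the real values $q_i$ to recover the scale of the error.
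\end{remark}

\subsection{Sharpness of the Constant}

A transmitted real number could conceivably be worth far more than one bit. The next theorem shows that in the worst case it is not, even if the arbitration rule and the controller are redesigned.

\begin{definition}[Priority Protocols]
A protocol for scalar links is a priority protocol if it operates as follows. At each $t_i$, the earlier traffic determines quasi-convex functions $\pi_1,\dots,\pi_l:\R\to\R$ and an order for breaking ties. The link with the largest value $\pi_j(z_j(t_i))$ transmits.
\end{definition}

TOD corresponds to $\pi_j(y)=|\hat z_j(t_i)-y|$, with any estimator. The class also contains TOD with adaptive weights. Constant functions $\pi_j$ give RR and every adaptive polling strategy.

\begin{theorem}\label{thm:converse}
For every $l\ge4$ and $\tau>0$, there is a delay-free scalar plant
\[
\dot x=\beta(t)(x+u)+\omega,\qquad z=g(x)\in\R^l,
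\]
with continuous periodic $\beta$, bi-Lipschitz $g$, and entropy $h$ given by
\begin{equation}\label{eq:hconv}
h\tau=\ln2+\frac{\ln(8(l-1))}{l-2},
\end{equation}
that has the following properties.
\begin{enumerate}[(i)]
\item With a suitable static controller, the NCS satisfies Assumption~\ref{as:lip}, has a measured state, and has a nominal system \eqref{eq:nominal} that is $\Lp$-stable for every $p$.
\item Let $t_i=i\tau$, $\omega\equiv0$ and $K_\nu=0$. For every priority protocol and every controller that computes $u(t)$ from the traffic before $t$, there is a solution that does not converge to zero and belongs to no $\Lp$ with $p<\infty$.
\end{enumerate}
\end{theorem}

Together, the two theorems solve Problem~\ref{prob} for a measured state, with a gap that vanishes as $l$ grows.

\begin{corollary}\label{cor:exact}
Let $1\le p<\infty$ and $l\ge4$. Let $\mathcal C_l$ be the class of NCSs with $l$ scalar links that satisfy Assumptions~\ref{as:lip} and~\ref{as:net} and have a measured state, admissible delays and $h>0$. Under TOD,
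\[
\ln2\le\inf_{\mathcal C_l}h\overline\tau\le\ln2+\frac{\ln(8(l-1))}{l-2}.
\]
The upper bound holds for every priority protocol, even one tailored to the plant. Moreover, $\ln2$ cannot be replaced by a larger constant in Theorem~\ref{thm:main}.
\end{corollary}

\section{Examples}\label{sec:examples}

In both examples, $|\cdot|$ is the Euclidean norm and each link carries one state variable.

\subsection{A Reaction--Diffusion Network}\label{sec:heat}

Consider
\[
\dot x=-Sx+\varphi(x)+u+\omega,\qquad z=x\in\R^l,\qquad u=-2\kappa\hat z,
\]
where $S$ is symmetric and positive semidefinite, $\varphi(0)=0$, and $\varphi$ has Lipschitz constant $\kappa>0$. The nominal system is $\Lp$-stable for every $p$. Let $k$ be the number of eigenvalues of $S$ below $8\kappa$, and let $\Pi$ be the orthogonal projection onto the remaining eigenspaces.

We bound $h$ by a standard squeezing argument (see \cite{temam}). The difference $\Delta$ of two undisturbed solutions with a common input satisfies $|\Delta(t)|\le e^{\kappa t}|\Delta(0)|$. At $T=1/\kappa$, variation of constants gives
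\[
|\Pi\Delta(T)|\le\Big(e^{-8}+\int_0^Te^{-8\kappa(T-\sigma)}\kappa e^{\kappa\sigma}\,\mathrm d\sigma\Big)|\Delta(0)|\le0.31\,|\Delta(0)|.
\]
If $|\Delta(0)|\le r$, the other $k$ coordinates of $\Delta(T)$ lie in a ball of radius $2.72r$. That ball is covered by at most $(1+5.44/0.95)^k\le e^{2k}$ balls of radius $0.95r$. Since $0.95^2+0.31^2<1$, we obtain $N(T,1)\le e^{2k}$ and $h\le2k\kappa$.

Now take the discretized heat equation, with $S=(l+1)^2\operatorname{tridiag}(-1,2,-1)$ and $\varphi_j(x)=\kappa\sin x_j$. The $j$-th eigenvalue of $S$ lies between $4j^2$ and $\pi^2j^2$, so $k\le\sqrt{2\kappa}$. Under TOD, Corollary~\ref{cor:mati} yields
\[
\overline\tau\ge\frac{\ln2}{(2\kappa)^{3/2}}\qquad\text{for every }l.
\]
For $\kappa=18\ \mathrm{s}^{-1}$, the open loop is unstable and the bound is $3.2$ ms. In contrast, \eqref{eq:single} requires $\lambda\ge\kappa-\pi^2$. It therefore certifies less than $0.63$ ms for $l=100$ and less than $0.062$ ms for $l=1000$. With the predictor of Remark~\ref{rem:predictor}, the value $3.2$ ms persists under any known bounded common link delay.

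\subsection{Round Robin}

Let $l\ge2$ and $\epsilon>0$. The vectors $b_1,b_2\in\R^l$ with entries $\sqrt{2/l}\cos(\pi j/l)$ and $\sqrt{2/l}\sin(\pi j/l)$ are orthonormal. Define $F$ by $Fb_1=\epsilon b_1+b_2$, $Fb_2=\epsilon b_2-b_1$, and $F=0$ on their orthogonal complement. Consider
\[
\dot x=Fx+u+\omega,\qquad z=x,\qquad u=-(1+\epsilon)\hat z.
\]
The open-loop flow expands one plane at rate $\epsilon$ and fixes its complement, so $h\le2\epsilon$. Under TOD, we get $\overline\tau\ge\ln2/(2\epsilon)$.

Under RR with $t_i=i\pi/l$, link $j$ transmits when $i\equiv j\pmod l$. The unforced solution
\[
x^*(t)=e^{\epsilon t}(b_1\sin t-b_2\cos t),\qquad x_j^*(t)=\sqrt{2/l}\,e^{\epsilon t}\sin(t-\pi j/l),
\]
vanishes in every transmitted coordinate. The initial states $0$ and $x^*(0)$ therefore produce the same traffic and the same input under any estimator and controller. The two solutions differ by $x^*$, so one of them is unbounded. Hence RR has $\overline\tau\le\pi/l$, however small the entropy is. This is an instance of pathological sampling. It shows that the decay in $l$ is unavoidable for RR, even on plants for which TOD avoids it.

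\section{Conclusion}\label{sec:concl}

This article relates the MATI of a scheduled NCS to the entropy of its dynamics. For globally Lipschitz systems with a known model, known delays and a broadcast channel, greedy scheduling costs no more than losing packets at any rate above $h/\ln2$. With a measured state and admissible delays, the MATI is at least $\ln2/h$. For $p<\infty$, no priority protocol guarantees a larger constant for all numbers of links.

Several questions remain open. The bank can be exponentially large in the state dimension, and step (S6) involves a search over a ball, so efficient estimators near the threshold are of interest. The gains obtained here depend on $l$ and $d$, and they deteriorate as the threshold is approached. We do not claim that \eqref{eq:matib} is sharp, and individual plants may allow longer intervals than \eqref{eq:mati}. Finally, Theorem~\ref{thm:converse} uses a periodic plant and does not cover $p=\infty$.

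\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:entropy}}

\begin{proof}
(i) The case $r=0$ is trivial. Let $r>0$, $\phi\in B(a,r)$ and $T\ge d$. By \eqref{eq:gronwall} and Assumption~\ref{as:lip}, the function $r^{-1}\big(\Phi^v_{s+T,s}(\phi)-\Phi^v_{s+T,s}(a)\big)\in X$ is bounded by $e^{LT}$ and has Lipschitz constant $Le^{LT}$. By the Arzel\`a--Ascoli theorem, the set of all functions with these two properties is compact. It does not depend on $s$, $v$, $a$ or $r$. Any finite $\theta$-net of it provides the required cover.

(ii) Let $X$ and $X'$ correspond to two choices of norm and history length, and mark the quantities of the second choice by primes. Define linear maps $X'\to X$ and $X\to X'$ by restriction or by constant extension to the left. Their norms are bounded by some $\Theta\ge1$. Neither map changes the part of the history that $f$ reads, so neither changes the future solution.

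Take a ball of radius $r$ in $X'$ and map it into a ball of radius $\Theta r$ in $X$. After time $kT$, its image is covered by $N(T,1)^k$ balls of radius $\Theta r$. Map these into balls of radius $\Theta^2r$ in $X'$, and let a further time $d'$ pass. This gives
\[
N'(kT+d',1)\le N(T,1)^k\,N'(d',\Theta^{-2}).
\]
Letting $k\to\infty$ and then taking the infimum over $T$ yields $h'\le h$. The reverse inequality follows by symmetry.

(iii) By (ii), we may take $d=0$. Then $N(T,1)\le(1+2e^{\lambda T})^n$, and we let $T\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:detect}}

\begin{proof}
Write $\Delta:=x-x'$, and let $Z$ be the maximum in \eqref{eq:detect}. For $t-s$ below any fixed bound, \eqref{eq:detect} follows from \eqref{eq:gronwall} by enlarging $C$.

(a) Let $t-s\ge d+\tau$. The interval $(t-\tau,t]$ contains some $t_i$. Since $\mu\tau<1$, \eqref{eq:sparse} gives $t_i\notin E$. Hence $|\Delta(t_i-d_0(t_i))|\le Z/c_0$. On $[t-d-\tau,t]$, we have $|\dot\Delta|\le L|\Delta|$. Gronwall's inequality, applied forward and backward in time, gives $\|\Delta_t\|\le e^{L(d+\tau)}Z/c_0$.

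(b) Put
\[
W:=d+\frac1L,\qquad U:=\frac1{4L(1+\breve d_1)},\qquad b:=\lfloor U/\tau\rfloor.
\]
By \eqref{eq:taub}, $U/\tau\ge1+11\mu LW^2$. Therefore $b\ge1$ and $b\ge11\mu LW^2$. Let $t-s\ge2W$ and $\bar k:=\lfloor(t-s)/W\rfloor-1\ge1$. Define $\sigma_k:=t-kW$ and
\[
m_k:=\max_{[\sigma_{k+1},\sigma_k]}|\Delta|,\qquad 0\le k\le\bar k.
\]
Since $W\ge d$, \eqref{eq:gronwall} gives
\begin{equation}\label{eq:crudewin}
m_k\le e^{LW}m_{k+1}\quad(0\le k<\bar k),\qquad m_{\bar k}\le e^{2LW}\|\Delta_s\|.
\end{equation}
Call $k\in\{1,\dots,\bar k-1\}$ \emph{good} if $(\sigma_{k+2},\sigma_{k-1}]$ contains fewer than $b$ points of $E$, and \emph{bad} otherwise.

Let $k$ be good. Fix $\sigma\in[\sigma_{k+1},\sigma_k]$ and a link $j$. Let $t^*$ be the first time in $[\sigma,\sigma+d]$ with $t^*-d_j(t^*)=\sigma$, which exists by continuity. Then $t'-d_j(t')\le\sigma$ for all $t'\le t^*$. The interval $(t^*-U,t^*]$ lies in $(\sigma_{k+2},\sigma_{k-1}]$ and contains at least $b$ transmission instants. Thus it contains some $t_i\notin E$. The time $\sigma':=t_i-d_j(t_i)$ satisfies
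\[
\sigma-\frac1{4L}\le\sigma'\le\sigma,\qquad\|\Delta_j(\sigma')\|\le Z.
\]
Since $[\sigma'-d,\sigma]\subset[\sigma_{k+2},\sigma_k]$, we have $|\dot\Delta|\le L\max\{m_k,m_{k+1}\}$ on $[\sigma',\sigma]$. Integrating, and then maximizing over $\sigma$ and $j$, gives $m_k\le Z+\frac14\max\{m_k,m_{k+1}\}$. Hence
\begin{equation}\label{eq:goodwin}
m_k\le\tfrac14m_{k+1}+\tfrac43Z\qquad\text{for good }k.
\end{equation}

Let $n_k$ be the number of bad indices in $\{1,\dots,k\}$. Each point of $E$ lies in at most three of the corresponding intervals, and these intervals lie in $(\sigma_{k+2},t]$. By \eqref{eq:sparse}, $bn_k\le3\mu(k+2)W$, and so $n_k\le3(k+2)/(11LW)$. Since $LW\ge1$,
\[
n_k\ln(4e^{LW})\le\frac{3(1+\ln4)}{11}(k+2)\le(k+2)\ln2.
\]
Assign the factor $\frac14$ to each good index and $e^{LW}$ to each bad index. The product of the first $k$ factors is $4^{-k}(4e^{LW})^{n_k}\le4\cdot2^{-k}$. Iterating \eqref{eq:crudewin} and \eqref{eq:goodwin} therefore gives
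\[
m_1\le8\cdot2^{-\bar k}m_{\bar k}+\tfrac43Z\sum_{k\ge0}4\cdot2^{-k}\le8\cdot2^{-\bar k}m_{\bar k}+11Z.
\]
Finally, $\|\Delta_t\|\le m_0\le e^{LW}m_1$ and $\bar k>(t-s)/W-2$. Together with \eqref{eq:crudewin}, this proves \eqref{eq:detect} with $\alpha=(\ln2)/W$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:epoch}}

\begin{proof}
At a miss, some coordinate of $q_i$ differs from the corresponding median by more than $A\eta$. Suppose that it is larger, the other case being symmetric. At least half of the copies have this coordinate at or below the median, and (S3) deletes all of them. Hence each miss at least halves the bank.

The bank starts with at most $N_0$ copies, and each branching multiplies its size by at most $N_1$. If the $k$-th miss occurs by time $t$, the bank is nonempty just before that miss. Thus $1\le N_0N_1^{(t-s')/T_1}2^{-(k-1)}$. Writing $E$ for the set of misses, we obtain, throughout the epoch,
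\begin{equation}\label{eq:misses}
\#\big(E\cap(s',t]\big)\le1+\log_2N_0+\mu_1(t-s').
\end{equation}

By (S5), for $s'\le\sigma\le t$,
\begin{equation}\label{eq:counter}
D(t)=D(\sigma)+\#\big(E\cap(\sigma,t]\big)-\mu\int_\sigma^t\mathbf 1_{\{D>0\}}\,\mathrm dt'.
\end{equation}
If the epoch has not ended by time $t\ge s'+T_0$, then $D>0$ on $[s'+T_0,t]$. Taking $\sigma=s'$ in \eqref{eq:counter}, and using $D(t)\ge0$ and \eqref{eq:misses}, we get
\[
\mu(t-s'-T_0)\le1+\log_2N_0+\mu_1(t-s').
\]
This is equivalent to $t-s\le T^*$. Hence the epoch ends by time $s+T^*$. The first zero in (S5) exists because $D$ is right-continuous.

Finally, take $t=s^+$ in \eqref{eq:counter}. Since $D(s^+)=0\le D(\sigma)$, we obtain \eqref{eq:sparse} for all $\sigma\in[s',s^+]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Consider one epoch, and put
\[
\delta:=\|x_s-a\|,\qquad\delta^+:=\|x_{s^+}-a^+\|,\qquad m:=\max\{\delta,r\},\qquad
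w:=L_1^2e^{LT^*}\int_s^{s^+}\|\omega\|\,\mathrm d\sigma+\frac{3K_\nu}c.
\]
Let $\bar x$ be the copy started from the true segment $x_s$, and let $\bar z$ be its output. By \eqref{eq:gronwall}, Lemma~\ref{lem:epoch}, Assumption~\ref{as:net} and Definition~\ref{def:greedy}, the following hold throughout the epoch:
\begin{gather}
\|x_t-\bar x_t\|\le w,\qquad\|z(t)-\bar z(t)\|\le w,\qquad\|q_i-\bar z_{j_i}(t_i)\|\le w,\label{eq:twin}\\
\|\hat z(t_i)-\bar z(t_i)\|\le\frac1c\|q_i-\hat z_{j_i}(t_i)\|+w.\label{eq:all}
\end{gather}
Inequality \eqref{eq:all} bounds all links by the transmitted one. It is the only place where greediness is used.

\medskip\noindent\emph{Step 1: if $\delta\le r$ and $w\le\eta$, the epoch succeeds.}
Since $x_s\in B(a,r)$, some copy in the bank starts within $\eta$ of $\bar x_{s'}$. Suppose that a copy starts within $\eta$ of $\bar x_{s'+kT_1}$. Until the next branching, its output stays within $L_1e^{LT_1}\eta$ of $\bar z$. By \eqref{eq:twin}, it is then within $A\eta$ of every received value, so it is not deleted. By (S4), one of its successors starts within $\eta$ of $\bar x_{s'+(k+1)T_1}$. By induction, the bank never becomes empty. At each hit, \eqref{eq:all} gives $\|\hat z(t_i)-\bar z(t_i)\|\le A\eta/c+\eta=A'\eta$. Thus $\phi=x_s$ satisfies \eqref{eq:consistent}.

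\medskip\noindent\emph{Step 2: the error at the end of the epoch.}
Here $\delta$ and $w$ are arbitrary. Suppose first that the epoch succeeds. An empty bank stays empty, so every transmission in $(s',s^+]$ is a hit or a miss. At each hit, \eqref{eq:consistent} and \eqref{eq:all} give $\|z^\phi(t_i)-\bar z(t_i)\|\le2A'\eta+w$. Moreover, $\|x^\phi_{s'}-\bar x_{s'}\|\le e^{Ld}(\delta+r)$. By Lemma~\ref{lem:epoch}, we may apply \eqref{eq:detect} to $x^\phi$ and $\bar x$ on $[s',s^+]$, with $E$ the set of misses. The choice of $T_0$, together with \eqref{eq:const} and \eqref{eq:twin}, yields
\begin{equation}\label{eq:success}
\delta^+\le\frac{\delta+r}8+C(2A'\eta+w)+w=\frac{\delta+r}8+\frac r{16}+(C+1)w.
\end{equation}

Suppose now that the epoch fails. By \eqref{eq:M} and \eqref{eq:all}, we have $\|z^a(t_i)-\bar z(t_i)\|\le M+w$ at every $t_i\in(s',s^+]$. Applying \eqref{eq:detect} to $x^a$ and $\bar x$ on $[s',s^+]$ with $E=\emptyset$ yields
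\begin{equation}\label{eq:failure}
\delta^+\le\frac\delta8+C(M+w)+w=\frac\delta8+\frac{r^+}2+(C+1)w.
\end{equation}

\medskip\noindent\emph{Step 3: a rough bound.}
We claim that there is $\Gamma\ge1$, depending only on $L$, $L_1$, $d$ and the constants of Section~\ref{sec:estimator}, such that
\begin{equation}\label{eq:rough}
\max\big\{\delta^+,\ r^+,\ \|e(t)\|+\|x_t-\hat x_t\|\big\}\le\Gamma(m+w),\qquad t\in(s,s^+].
\end{equation}
The first copies start within $e^{Ld}r+\eta$ of $x^a_{s'}$. If a copy starts within $R$ of $x^a$, it stays within $e^{LT_1}R$ of $x^a$, and its successors start within $e^{LT_1}(R+\eta)+\eta$. There are at most $T^*/T_1$ branchings. Hence all copies stay within a constant multiple of $r$ from $x^a$. As the median is $1$-Lipschitz, $\|\hat z-z^a\|$ is at most a constant multiple of $r$.

We also have $\|x_t-x^a_t\|\le e^{LT^*}\delta+w$. These two facts bound $\|e(t)\|+\|x_t-\hat x_t\|$. They also bound $M$, and hence $r^+$, because $\|q_i-\hat z_{j_i}(t_i)\|\le\|e(t_i)\|+w$. Finally, $\delta^+\le e^{LT^*}(\delta+r)+w$ in both outcomes. This proves \eqref{eq:rough}.

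\medskip\noindent\emph{Step 4: a Lyapunov function.}
Define
\[
V:=\begin{cases}r,&\delta\le r,\\4\Gamma\delta,&\delta>r,\end{cases}
\]
and define $V^+$ in the same way from $\delta^+$ and $r^+$. Then $m\le V\le4\Gamma m$. We claim that
\begin{equation}\label{eq:decrease}
V^+\le\tfrac12V+\Gamma'w,\qquad\Gamma':=4\Gamma^2(1+1/\theta).
\end{equation}
If $w>\theta m$, then \eqref{eq:rough} gives $V^+\le4\Gamma^2(m+w)\le\Gamma'w$. So let $w\le\theta m$. By \eqref{eq:const}, we then have $(C+1)w\le m/16$. In particular, \eqref{eq:success} shows that $\delta^+\le m/2$ after a success. There are three cases.
\begin{itemize}
\item Let $\delta\le r$. Then $w\le\eta$, and the epoch succeeds by Step 1. Hence $\delta^+\le r/2=r^+$ and $V^+=r/2=V/2$.
\item Let $\delta>r$ and $\delta^+\le r^+$. By \eqref{eq:rough}, $V^+=r^+\le2\Gamma\delta=V/2$.
\item Let $\delta>r$ and $\delta^+>r^+$. After a success, $\delta^+\le\delta/2$. After a failure, \eqref{eq:failure} gives $\delta^+\le\frac3{16}\delta+\frac12\delta^+$, so again $\delta^+\le\delta/2$. In both outcomes, $V^+=4\Gamma\delta^+\le V/2$.
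\end{itemize}
This proves \eqref{eq:decrease}.

\medskip\noindent\emph{Step 5: summation over the epochs.}
Let the epochs start at $s_0=t_0<s_1<\cdots$, and let $V_k$ and $w_k$ belong to the $k$-th epoch. We have $s_k\to\infty$ and $V_0\le4\Gamma\|x_{t_0}\|$. The case $t=t_0$ of \eqref{eq:iss} is immediate, so fix $t\in(s_k,s_{k+1}]$. By causality, we may assume that $\omega$ vanishes after $t$. From \eqref{eq:rough} and \eqref{eq:decrease},
\[
\|e(t)\|+\|x_t-\hat x_t\|\le\Gamma(V_k+w_k)\le\Gamma2^{-k}V_0+2\Gamma\Gamma'\sum_{i=0}^k2^{-(k-i)}w_i.
\]
Put $\lambda:=(\ln2)/T^*$. For $\sigma\in[s_i,s_{i+1}]$, Lemma~\ref{lem:epoch} gives $t-\sigma\le(k+1-i)T^*$, and so $2^{-(k-i)}\le2e^{-\lambda(t-\sigma)}$. We use this for the initial term and for the integrals in the $w_i$. The noise terms form a geometric series. This proves \eqref{eq:iss}.

Young's convolution inequality now gives, for every $p\in[1,\infty]$,
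\[
\|e[t_0,t]\|_p\le K(p\lambda)^{-1/p}\|x_{t_0}\|+\frac K\lambda\|\omega[t_0,t]\|_p+\|b[t_0,t]\|_p,\qquad b:=KK_\nu,
\]
where $(p\lambda)^{-1/p}$ is read as $1$ for $p=\infty$. The state $x$ solves \eqref{eq:nominal} with this error $e$. If the delays are admissible, inserting the last bound into the $\Lp$-estimate of \eqref{eq:nominal} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}

\begin{proof}
\emph{The sensors.} Put $m:=l-1\ge3$. The cube $[-1,1]^m$ has $n_E:=m2^{m-1}$ edges, and their closed middle halves are pairwise disjoint. Choose disjoint closed intervals $J_1,\dots,J_{n_E}\subset[\frac14,\frac34]$, each of length $1/(4n_E)$. Let $\zeta:\R\to\R^m$ be a continuous, piecewise affine, $1$-periodic curve with $\zeta(0)=0$ that maps each $J_i$ affinely onto the middle half of the $i$-th edge.

On $\{0\}\cup\bigcup_iJ_i$, the curve $\zeta$ is injective. Its inverse is affine on each of finitely many disjoint compact sets, and is therefore Lipschitz. A real-valued Lipschitz function on a subset of $\R^m$ has a Lipschitz extension to $\R^m$ \cite{mcshane}. Let $\chi$ be such an extension of the inverse, and define
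\[
g(x):=\big(\zeta(x),\ x-\chi(\zeta(x))\big),\qquad\psi(z):=z_l+\chi(z_1,\dots,z_m).
\]
Both maps are Lipschitz and vanish at zero, and $\psi(g(x))=x$. Hence $g$ is bi-Lipschitz. Moreover,
\begin{equation}\label{eq:edge}
g(\ell+J_i)\subset(\text{$i$-th edge})\times\{\ell\}\qquad\text{for every }\ell\in\mathbb Z.
\end{equation}

\medskip\noindent\emph{The plant.} Put $P:=(m-1)\tau$ and $\Lambda:=8n_E=m2^{m+2}$. Let $\beta\ge0$ be continuous and $P$-periodic, with $\beta=0$ on $[\tau,P]$ and $\int_0^P\beta=\ln\Lambda$. Over $[s,s+T]$, differences of undisturbed solutions are multiplied by $\exp\int_s^{s+T}\beta$. The average of this integral over $s\in[0,P]$ is $(T/P)\ln\Lambda$. Hence $N(T,1)\ge\Lambda^{T/P}$, with equality for $T=P$. Thus $h=(\ln\Lambda)/P$, which is \eqref{eq:hconv}.

\medskip\noindent\emph{Proof of (i).} Take $u=-2\psi(\hat z)$. Assumption~\ref{as:lip} holds, and the state is measured. The nominal system is
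\[
\dot x=-\beta(t)x+2\beta(t)\big(\psi(z)-\psi(z+e)\big)+\omega.
\]
The middle term is bounded by a constant multiple of $\|e\|$, and $\exp(-\int_s^t\beta)\le\Lambda^{1-(t-s)/P}$. Variation of constants and Young's inequality give $\Lp$-stability for every $p$.

\medskip\noindent\emph{One transmission removes at most one dimension.} Let $Q$ be a face of the cube, possibly the cube itself, and let $\ell\in\mathbb Z$. Fix the priority functions and the tie-breaking order of one transmission. We claim that there is a face $Q'\subset Q$ with $\dim Q'\ge\dim Q-1$ such that all $z\in Q'\times\{\ell\}$ produce the same transmitted index and value.

On $Q\times\{\ell\}$, each coordinate $z_j$ is either constant or ranges over $[-1,1]$. Let $\pi_j^*$ be the maximum of $\pi_j$ over this range. In the second case, quasi-convexity ensures that the maximum is attained at $-1$ or at $1$. Let $j$ be the link that wins when the priorities are $\pi_1^*,\dots,\pi_l^*$. If $z_j$ is constant, put $Q':=Q$. Otherwise, obtain $Q'$ by fixing $z_j$ at a maximizing endpoint. On $Q'\times\{\ell\}$, link $j$ has priority $\pi_j^*$, and every other link $j'$ has priority at most $\pi_{j'}^*$. So link $j$ wins, and it always sends the same value. This proves the claim.

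\medskip\noindent\emph{Proof of (ii).} Fix a priority protocol and a controller. We construct nested compact intervals $I_0\supset I_1\supset\cdots$ of initial states with two properties:
\begin{itemize}
\item all solutions starting in $I_k$ produce the same traffic on $[0,kP]$;
\item their values $x(kP)$ fill an interval of length $1/(4n_E)$, which lies in $\mathbb Z+[\frac14,\frac34]$ if $k\ge1$.
\end{itemize}
Start with $I_0:=J_1$, and suppose that $I_k$ is given. The solutions starting in $I_k$ receive the same input on $[0,kP+\tau]$. Hence the map $x(0)\mapsto x(kP+\tau)$ is affine on $I_k$. Its image has length $\Lambda/(4n_E)=2$, so it contains $[\ell,\ell+1]$ for some $\ell\in\mathbb Z$.

On $[kP+\tau,(k+1)P]$, the state is constant whatever the input, and exactly $m-1$ transmissions take place. Apply the claim to them in turn, starting from the whole cube. At each step, the earlier traffic is the same for all outputs in the current face, and therefore so are the priority functions and the tie-breaking order. After $m-1$ steps, we are left with a face of dimension at least one. It contains an edge, say the $i$-th. Let $I_{k+1}\subset I_k$ be the preimage of $\ell+J_i$ under the above affine map. By \eqref{eq:edge}, the interval $I_{k+1}$ has both properties.

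Choose $x(0)\in\bigcap_kI_k$. The resulting solution satisfies $|x(t)|\ge\frac14$ on every interval $[kP+\tau,(k+1)P]$. These intervals have length $(m-2)\tau>0$, which proves (ii).
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:mati} and \ref{cor:exact}}

\begin{proof}
If the state is measured and $h\tau<\ln2$, choose $\mu$ with $h/\ln2<\mu<1/\tau$. Proposition~\ref{prop:detect}(a) and Theorem~\ref{thm:main} give \eqref{eq:mati}. If $\tau$ is smaller than the right-hand side of \eqref{eq:matib}, then \eqref{eq:taub} holds for some $\mu>h/\ln2$, because $11/\ln2<16$. Proposition~\ref{prop:detect}(b) and Theorem~\ref{thm:main} give \eqref{eq:matib}. In both cases, $C$ and $\alpha$ do not depend on $\T$, so a single estimator serves all transmission sequences.

The lower bound in Corollary~\ref{cor:exact} is \eqref{eq:mati}. For the upper bound, the NCS of Theorem~\ref{thm:converse}(i) belongs to $\mathcal C_l$. By part (ii), its MATI is at most $\tau$ under every priority protocol, and \eqref{eq:hconv} gives the stated bound. Finally, this NCS is detectable at every dropout rate $\mu<1/\tau$, and $h\tau\to\ln2$ as $l\to\infty$. Hence Theorem~\ref{thm:main} fails if $\ln2$ is replaced by any larger constant.
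\end{proof}

\end{document}
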